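\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{setting}[definition]{Setting}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}

\title{Deep Ritz by completing the square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M\"uller and Zeinhofer proved that ReLU networks of growing width which almost
minimise a Dirichlet energy with growing boundary penalty converge to the
solution of the Poisson problem, weakly in $H^1$ and strongly in $L^2$. In this
note we give a short, self-contained proof under the same hypotheses. The error
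is bounded by completing a square, and the networks needed for comparison are
Riemann sums of a convolution. The proof uses no $\Gamma$-convergence, weak
compactness, compact embedding, triangulation or representation theorem for
piecewise linear functions, and it yields strong convergence in $H^1$. By a
separate short argument we also recover their extension to abstract energies,
which covers the $p$-Laplace equation.
\end{abstract}

\noindent\textbf{Keywords:} Deep Ritz method, ReLU networks, Boundary penalty,
Poisson problem

\tableofcontents

\section{Introduction}

The deep Ritz method of \citet{EYu} solves an elliptic equation by minimising
its energy over neural networks, with a penalty term in place of the Dirichlet
condition. Its convergence for the Poisson problem on a Lipschitz domain is the
main theorem of \citet[Theorem~17]{MZ19}. Their proof has two parts. The
variational part establishes $\Gamma$-convergence and equi-coercivity of the
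penalised energies and concludes by weak compactness. The approximation part
produces networks with zero boundary values by interpolating on a triangulation
and applying the theorem of \citet{Arora} that every piecewise linear function
is a ReLU network, which in turn rests on \citet{WangSun}.

The shortest proof in full generality that we know of is that of \citet{DMZ}. It
obtains equi-coercivity from Friedrichs' inequality and otherwise keeps both
parts. \citet{MZ22} replace the variational part by a C\'ea lemma and an
expansion in Steklov eigenfunctions. This gives rates, but their $H^1$ estimate
assumes a $C^{1,1}$ boundary and a right hand side in $L^2$. Here we replace
each of the two parts by an argument of a few lines, without any additional
assumption.

\subsection*{Main result}

Let $\Omega\subset\R^d$ be a bounded open Lipschitz set, let $f\in H^1(\Omega)'$
and let $\Theta_n$ consist of the ReLU networks of depth
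$\lceil\log_2(d+1)\rceil+1$ and width at most $n$. Write $u_\theta$ for the
function computed by $\theta$ and put\footnote{This is the normalisation of
Theorem~17 in \citet{MZ19}. The formula in their introduction has $f/2$ in place
of $f$.}
\[
  L_n(\theta)=\frac12\int_\Omega|\nabla u_\theta|^2\dd x
  +n\int_{\partial\Omega}u_\theta^2\dd s-f(u_\theta).
\]
Suppose that $\theta_n\in\Theta_n$ satisfy
$L_n(\theta_n)\le\inf_{\Theta_n}L_n+\delta_n$ with $\delta_n\to0$. We show in
Theorem~\ref{thm:main} that $u_{\theta_n}$ converges strongly in $H^1(\Omega)$
to the weak solution of
\begin{equation}\label{eq:poisson}
  -\Delta u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega.
\end{equation}
This contains the theorem of M\"uller and Zeinhofer. The proof also allows any
depth of at least three and any penalty parameters that tend to infinity. It
rests on Lemmas~\ref{lem:tents} and~\ref{lem:friedrichs} and
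Proposition~\ref{prop:estimate}, and assumes only textbook facts about Hilbert
and Sobolev spaces.

The ingredients have precedents. The expansion of a quadratic energy also
underlies the C\'ea lemma of \citet{MZ22}. Absorbing the normal derivative of
the solution into the penalty goes back to \citet{Babuska}, and strong
convergence of penalised minimisers in Hilbert space is classical
\citep[cf.][]{Maury}. In our setting there need not be a normal derivative in
$L^2(\partial\Omega)$, so we use an approximate one, in the manner of the
approximate source conditions of regularisation theory \citep[cf.][]{Hofmann}.
Approximation by translates of a kernel is the method of \citet{ParkSandberg}.
It was applied to ReLU tent functions in $L^p(\R^d)$ by \citet{WangQu} and, with
rates, by \citet{Nguyen}. We use that it also controls gradients and supports.
Along the earlier route, depth three can now be reached through the much deeper
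representation theorem of \citet{Brunck}, which we do not need. Our contribution
is to combine these elementary devices into a proof of the full convergence
theorem.

\section{Notation and preliminaries}

Throughout, $\Omega\subset\R^d$ is a bounded open set with Lipschitz boundary,
and $W^{1,p}_0(\Omega)$ is the closure of $C_c^\infty(\Omega)$ in
$W^{1,p}(\Omega)$.

\subsection{Preliminaries on ReLU networks}

\begin{definition}[ReLU network]
A \emph{network of depth $D$} is a tuple $\theta=(T_1,\dots,T_D)$ of affine maps
$T_l\colon\R^{N_{l-1}}\to\R^{N_l}$ with $N_0=d$ and $N_D=1$. Its \emph{width} is
$\max_lN_l$ and its \emph{realisation} is the Lipschitz function
\[
  u_\theta=T_D\circ\rho\circ T_{D-1}\circ\dots\circ\rho\circ T_1,
\]
where $\rho(t)=\max\{t,0\}$ acts on each coordinate.
\end{definition}

\begin{definition}[Tents]
The \emph{tent} with centre $y\in\R^d$ and radius $\varepsilon>0$ is the
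function
\[
  x\mapsto\rho\Big(\varepsilon-\sum_{i=1}^d|x_i-y_i|\Big).
\]
We denote by $V$ the linear span of the tents whose support is contained in
$\Omega$.
\end{definition}

The following lemma is all that we need to know about networks.

\begin{lemma}[Approximation with zero boundary values]\label{lem:tents}
Let $D\ge\min\{d+1,3\}$ and $p\in[1,\infty)$. Every element of $V$ is realised
by a network of depth $D$, and $V$ is a dense subspace of $W^{1,p}_0(\Omega)$.
\end{lemma}

\begin{proof}
Since $|t|=\rho(t)+\rho(-t)$, a tent is realised with depth three. If $d=1$,
depth two suffices because
$\rho(\varepsilon-|t|)=\rho(t+\varepsilon)-2\rho(t)+\rho(t-\varepsilon)$. Linear
combinations are realised by placing networks side by side. As
$\rho\circ\rho=\rho$, the depth can be raised by inserting identity maps before
the last layer.

The elements of $V$ are Lipschitz with compact support in $\Omega$, so they lie
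in $W^{1,p}_0(\Omega)$. It remains to show that every
$\varphi\in C_c^\infty(\Omega)$ lies in $\overline V$. Let
$0<\varepsilon<\operatorname{dist}(\operatorname{supp}\varphi,\partial\Omega)$,
let $\psi_\varepsilon$ be the tent with centre $0$ and radius $\varepsilon$
divided by its integral, and consider
\[
  \varphi*\psi_\varepsilon=\int_{\R^d}\varphi(y)\,\psi_\varepsilon(\cdot-y)\dd y.
\]
The integrand is a compactly supported function of $y$ with values in $V$. It is
continuous for the $W^{1,p}$ norm, because translation is continuous in $L^p$.
Hence its Riemann sums, which belong to $V$, converge in $W^{1,p}$ as well as
pointwise, and so $\varphi*\psi_\varepsilon\in\overline V$. As $\varepsilon\to0$
we have $\varphi*\psi_\varepsilon\to\varphi$ and
$\nabla(\varphi*\psi_\varepsilon)=(\nabla\varphi)*\psi_\varepsilon\to\nabla\varphi$
uniformly. Thus $\varphi\in\overline V$.
\end{proof}

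\subsection{Reminder on traces}

We use three standard properties of bounded Lipschitz sets
\citep[cf.][]{Necas}. The space $C^\infty(\overline\Omega)$ is dense in
$W^{1,p}(\Omega)$ for $p\in[1,\infty)$. Restriction to the boundary extends to a
bounded operator $\gamma\colon W^{1,p}(\Omega)\to L^p(\partial\Omega)$ with
kernel $W^{1,p}_0(\Omega)$. The divergence theorem holds for smooth vector
fields on $\overline\Omega$, and we call the outer normal $\nu$.

We write $(\cdot,\cdot)_\partial$ and $\norm\cdot_\partial$ for the inner
product and norm of $L^2(\partial\Omega)$, and on $H^1(\Omega)$ we set
\[
  \langle v,z\rangle\coloneqq\int_\Omega\nabla v\cdot\nabla z\dd x
  +(\gamma v,\gamma z)_\partial,
  \qquad \norm v^2\coloneqq\langle v,v\rangle.
\]
The next lemma and its proof are classical.

\begin{lemma}[Friedrichs' inequality]\label{lem:friedrichs}
The expression $\norm\cdot$ is a norm equivalent to the usual norm of
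$H^1(\Omega)$.
\end{lemma}

\begin{proof}
As $\gamma$ is bounded, it suffices to bound $\norm v_{L^2(\Omega)}$ by a
multiple of $\norm v$ for $v\in C^\infty(\overline\Omega)$. With
$R=\sup_\Omega|x|$, the divergence theorem for the field $v^2x$ gives
\[
  d\int_\Omega v^2
  =\int_{\partial\Omega}v^2\,x\cdot\nu-2\int_\Omega v\,x\cdot\nabla v
  \le R\int_{\partial\Omega}v^2+2R^2\int_\Omega|\nabla v|^2
  +\frac12\int_\Omega v^2,
\]
and the last term is absorbed on the left.
\end{proof}

From now on $H^1(\Omega)$ is the Hilbert space with inner product
$\langle\cdot,\cdot\rangle$. The adjoint
$\gamma^*\colon L^2(\partial\Omega)\to H^1(\Omega)$ is defined by
$\langle\gamma^*h,v\rangle=(h,\gamma v)_\partial$. A function $v$ is orthogonal
to the range of $\gamma^*$ precisely when $\gamma v=0$, so we have the
orthogonal decomposition
\begin{equation}\label{eq:decomposition}
  H^1(\Omega)=H^1_0(\Omega)\oplus\overline{\operatorname{ran}\gamma^*}.
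\end{equation}

\section{Convergence for variational energies of deep networks}

We first prove the main theorem. Afterwards we turn to abstract energies and
illustrate them with the $p$-Laplace equation.

\subsection{Strong convergence for the Dirichlet energy}

\begin{setting}\label{set:dirichlet}
Fix $f\in H^1(\Omega)'$, a depth $D\ge\min\{d+1,3\}$ and numbers $\lambda_n\ge1$
with $\lambda_n\to\infty$. For $n\ge d$ let $\Theta_n$ be the set of networks of
depth $D$ and width at most $n$, and let $A_n\subset H^1(\Omega)$ be the set of
their realisations. Put
\[
  G_n(v)\coloneqq\frac12\int_\Omega|\nabla v|^2\dd x
  +\lambda_n\norm{\gamma v}_\partial^2-f(v),
  \qquad L_n(\theta)\coloneqq G_n(u_\theta).
\]
Let $\theta_n\in\Theta_n$ be \emph{quasi-minimisers}, that is,
$L_n(\theta_n)\le\inf_{\Theta_n}L_n+\delta_n$ with $\delta_n\to0$.
\end{setting}

The choice $D=\lceil\log_2(d+1)\rceil+1$ and $\lambda_n=n$ of \citet{MZ19} is
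admissible in every dimension. By the Riesz representation theorem and
\eqref{eq:decomposition} we can write
\begin{equation}\label{eq:riesz}
  f=\langle u+w,\cdot\,\rangle\qquad\text{with }u\in H^1_0(\Omega)
  \text{ and }w\in\overline{\operatorname{ran}\gamma^*}=H^1_0(\Omega)^\perp.
\end{equation}
For $v\in H^1_0(\Omega)$ this reads $f(v)=\int_\Omega\nabla u\cdot\nabla v\dd x$,
so $u$ is a weak solution of \eqref{eq:poisson}. It is the only one, since the
difference of two solutions is orthogonal to itself.

\begin{proposition}[Error estimate]\label{prop:estimate}
For all $v\in A_n\cap H^1_0(\Omega)$ and $h\in L^2(\partial\Omega)$ we have
\begin{equation}\label{eq:estimate}
  \tfrac12\norm{u_{\theta_n}-u}^2\le\norm{v-u}^2+2\delta_n
  +2\norm{w-\gamma^*h}^2+\lambda_n^{-1}\norm h_\partial^2.
\end{equation}
\end{proposition}

\begin{proof}
We complete the square. For every $z\in H^1(\Omega)$, equation \eqref{eq:riesz}
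together with $\gamma u=0$ and $\langle w,u\rangle=0$ gives
\begin{align*}
  2G_n(u+z)&=\norm{u+z}^2+(2\lambda_n-1)\norm{\gamma z}_\partial^2
  -2\langle u+w,u+z\rangle\\
  &=\norm z^2+(2\lambda_n-1)\norm{\gamma z}_\partial^2
  -2\langle w,z\rangle-\norm u^2.
\end{align*}
For $z=v-u\in H^1_0(\Omega)$ the two middle terms of the last line vanish. Set
$e=u_{\theta_n}-u$. Since $G_n(u+e)\le G_n(v)+\delta_n$ and
$2\lambda_n-1\ge\lambda_n$, we obtain
\[
  \norm e^2+\lambda_n\norm{\gamma e}_\partial^2
  \le\norm{v-u}^2+2\delta_n+2\langle w,e\rangle.
\]
By the inequalities of Cauchy--Schwarz and Young,
\begin{align*}
  2\langle w,e\rangle&=2\langle w-\gamma^*h,e\rangle+2(h,\gamma e)_\partial\\
  &\le2\norm{w-\gamma^*h}^2+\tfrac12\norm e^2
  +\lambda_n^{-1}\norm h_\partial^2+\lambda_n\norm{\gamma e}_\partial^2.
\end{align*}
Inserting this into the previous inequality gives \eqref{eq:estimate}.
\end{proof}

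\begin{theorem}[Convergence of the deep Ritz method]\label{thm:main}
In Setting~\ref{set:dirichlet} the realisations $u_{\theta_n}$ converge to the
weak solution $u$ of \eqref{eq:poisson} strongly in $H^1(\Omega)$. In particular
they converge weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$.
\end{theorem}

\begin{proof}
Let $\varepsilon>0$. By Lemma~\ref{lem:tents} there is $v\in V$ with
$\norm{v-u}<\varepsilon$, and $v\in A_n\cap H^1_0(\Omega)$ for all large $n$. By
\eqref{eq:riesz} there is $h\in L^2(\partial\Omega)$ with
$\norm{w-\gamma^*h}<\varepsilon$. Keeping $v$ and $h$ fixed in
\eqref{eq:estimate}, we find
$\limsup_n\norm{u_{\theta_n}-u}^2\le6\varepsilon^2$.
\end{proof}

To interpret $h$, suppose that $f\in L^2(\Omega)$ and $u\in H^2(\Omega)$. Then
Green's formula shows that $w=\gamma^*h$ for $h=-\partial_\nu u$. In general $w$
is only a limit of elements $\gamma^*h$. This is all that the proof uses, which
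is why it needs no regularity theory.

\subsection{Extension to abstract energy functionals}

\citet[Theorem~19]{MZ19} also state a weak convergence result for energies that
need not be quadratic. We include a full proof, which is independent of the
previous subsection. The $\Gamma$-convergence is now part of the assertion, and
we verify it as they do. Their Poincar\'e inequality on star-shaped sets and the
ensuing coercivity estimate are replaced by applying the usual normalisation
argument directly to the quasi-minimisers.

\begin{setting}\label{set:abstract}
Let $X,Y,B$ be Banach spaces with $X$ reflexive, let $T\colon X\to Y$ and
$\gamma\colon X\to B$ be bounded and linear, and put $X_0=\ker\gamma$. Let
$f\in X'$, let $E\colon X\to\R$ and let $(A_n)$ be an increasing sequence of
subsets of $X$. Define
\[
  F_n(x)=E(x)+n\norm{\gamma x}_B^2-f(x)\quad\text{on }A_n,
  \qquad F(x)=E(x)-f(x)\quad\text{on }X_0,
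\]
and let these functionals be $\infty$ elsewhere. We assume the following.
\begin{enumerate}
\item[(H1)] The union of the sets $A_n\cap X_0$ is dense in $X_0$.
\item[(H2)] There is a second norm $|\cdot|$ on $X$ with
  $\norm x_X=|x|+\norm{Tx}_Y$.
\item[(H3)] If $x_n\rightharpoonup x$ in $X$, then $|x_n-x|\to0$.
\item[(H4)] Each set $\{x\in\ker T:\norm{\gamma x}_B^2-f(x)\le r\}$ with
  $r\in\R$ is bounded.
\item[(H5)] $E$ is continuous, weakly lower semicontinuous and bounded below,
  and $|E(x)|\ge c_1\norm{Tx}_Y^p-c_2$ for some $p>1$, $c_1>0$ and $c_2\in\R$.
\end{enumerate}
\end{setting}

In \citet{MZ19} the uniqueness of the minimiser is listed as a hypothesis on
$E$, while the conclusion presupposes it for $F$. We state it for $F$.

\begin{theorem}[Abstract energies]\label{thm:abstract}
In Setting~\ref{set:abstract} the following hold.
\begin{enumerate}
\item[(i)] The functionals $F_n$ $\Gamma$-converge to $F$ in the weak topology.
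  That is, $F(x)\le\liminf F_n(x_n)$ whenever $x_n\rightharpoonup x$, and every
  $x$ has a recovery sequence $x_n\rightharpoonup x$ with $F_n(x_n)\to F(x)$.
\item[(ii)] If $F_n(x_n)\le\inf F_n+\delta_n$ with $\delta_n\to0$, then $(x_n)$
  is bounded and the limit of every weakly convergent subsequence minimises $F$.
  If $F$ has a unique minimiser, then $(x_n)$ converges weakly to it.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $x_n\rightharpoonup x$. Then $\liminf(E-f)(x_n)\ge(E-f)(x)$. If
$x\notin X_0$, then moreover $\liminf\norm{\gamma x_n}_B\ge\norm{\gamma x}_B>0$,
so the penalty tends to infinity. This proves the lower bound, and the same
argument applies along subsequences. For $x\notin X_0$ the constant sequence is
therefore a recovery sequence. For $x\in X_0$, (H1) provides
$x_n\in A_n\cap X_0$ for large $n$ with $x_n\to x$, and $F_n(x_n)\to F(x)$ by
continuity.

(ii) Comparison with recovery sequences gives
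$\limsup F_n(x_n)\le\inf F<\infty$. Since $E$ is bounded below, we may drop the
modulus in (H5) after enlarging $c_2$. Hence there is a constant $C$ with
\[
  c_1\norm{Tx_n}_Y^p+\norm{\gamma x_n}_B^2\le C(1+\norm{x_n}_X)
  \quad\text{for large }n.
\]
Suppose that $\norm{x_n}_X\to\infty$ along a subsequence. Along it, the unit
vectors $z_n=x_n/\norm{x_n}_X$ satisfy $Tz_n\to0$ and $\gamma z_n\to0$, because
both exponents exceed one. A further subsequence converges weakly to some $z$
with $Tz=0$ and $\gamma z=0$, and $|z|=1$ by (H2) and (H3). Replacing $z$ by
$-z$ if necessary, we have $f(z)\ge0$. Then the set in (H4) with $r=0$ contains
the ray $\{tz:t\ge0\}$, which is a contradiction.

So $(x_n)$ is bounded. By the lower bound in (i), every weak subsequential limit
$x$ satisfies $F(x)\le\limsup F_n(x_n)\le\inf F$. The last assertion follows by
reflexivity.
\end{proof}

\subsubsection*{The $p$-Laplace equation as a nonlinear example}

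Let $\Omega$ be connected and $p\in(1,\infty)$. Take $X=W^{1,p}(\Omega)$,
$Y=L^p(\Omega)^d$ and $B=L^p(\partial\Omega)$, let $T$ be the gradient, $\gamma$
the trace and $|\cdot|$ the norm of $L^p(\Omega)$, and norm $X$ as in (H2). Put
$E(v)=\frac1p\int_\Omega|\nabla v|^p\dd x$ and take $A_n$ from
Setting~\ref{set:dirichlet}.

Then (H1) is Lemma~\ref{lem:tents} and (H3) is Rellich's theorem. The kernel of
$T$ consists of the constants $c$, and $c^2|\partial\Omega|^{2/p}-cf(1)\to\infty$
as $|c|\to\infty$, which gives (H4). The energy $E$ is nonnegative, continuous
and convex and satisfies (H5). It is strictly convex on $W^{1,p}_0(\Omega)$, so
the minimiser of $F$ is unique. Thus quasi-minimisers converge weakly in
$W^{1,p}(\Omega)$ to the weak solution $u\in W^{1,p}_0(\Omega)$ of
$-\operatorname{div}(|\nabla u|^{p-2}\nabla u)=f$.

\section{Conclusions and further research}

For the Poisson problem, the estimate \eqref{eq:estimate} reduces the
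convergence of the deep Ritz method to two density statements: tents span a
dense subspace of $H^1_0(\Omega)$, and the range of $\gamma^*$ is dense in the
orthogonal complement. Two limitations remain.
\begin{enumerate}
\item As in the original theorem, the integrals are evaluated exactly and the
  quasi-minimisers are taken as given.
\item If $w\in\operatorname{ran}\gamma^*$, then \eqref{eq:estimate} bounds the
  error due to the penalty by a multiple of $\lambda_n^{-1/2}$. Under their
  regularity assumptions, \citet{MZ22} obtain the better order $\lambda_n^{-1}$.
\end{enumerate}
A natural next step is to add a quadrature error to \eqref{eq:estimate}. The
proof of Proposition~\ref{prop:estimate} uses no property of the set $A_n$, so
it remains valid under the bounds on the weights that such an analysis would
require.

\end{document}
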